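# LEARNING THE BANDWIDTH MAKES OBJECTIVE PERTURBATION MINIMAX OPTIMAL FOR NONSMOOTH DP LINEAR LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Objective Perturbation (OP) obtains differential privacy (DP) by solving one randomly perturbed convex program. For losses with an implicit $\ell_1$-norm, Chen & Chua (2025) proved that convolution followed by OP has excess risk $O(n^{-1/2}+\sqrt d\,\rho)$, where $\rho=\sqrt{\ln(1/\delta)}/(n\varepsilon)$. Their proof requires residuals near zero to be exponentially rare. We remove this requirement by optimizing the convolution bandwidth, as a matrix, together with the parameter. For $\delta\le1/n$, the resulting algorithm has the same rate for every distribution, with no additional logarithm. We then show that distributional assumptions permit a faster rate. If residuals fall within $t$ of zero with probability $O(t^\alpha)$ and the smooth part of the loss is affine, the excess risk is
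$$O\Big(n^{-1/2}+\min\big\{\sqrt d\,\rho,\ \rho^{\frac{1+\alpha}{2+\alpha}}\big\}\Big).$$
A lower bound for all private algorithms matches this up to constants for every $\alpha\ge0$, provided $\delta\le n^{-2}$ and the effective dimension is at least $\ln(1/\delta)$.

## 1 INTRODUCTION

OP adds a random linear term to a regularized empirical risk and releases the minimizer (Chaudhuri et al., 2011; Kifer et al., 2012). Its privacy proof needs bounded curvature, so a loss such as $|x^\top\theta-y|$ must be smoothed first. A wide bandwidth then biases the solution, while a narrow one demands heavy regularization. Bassily et al. (2014) showed that this conflict makes straightforward smoothing suboptimal.

Chen & Chua (2025) observed that convolution changes the $\ell_1$-norm very little away from its kinks. Their Theorem 4.5 gives the algorithm C-OP an excess risk of $O(n^{-1/2}+\sqrt d\rho)$, under conditions linking $(\varepsilon,\delta)$ to the problem parameters. It also assumes that the residual vector $r$ at the population minimizer satisfies
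$$\Pr\big[\min_j|r_j|<t\big]\le e^{-1/t^2}\qquad\text{for all }0<t\le\tau. \tag{1}$$
Condition (1) excludes an atom at zero. It also excludes a continuous density that is positive at zero, which is the usual setting of quantile regression. Chen & Chua ask whether it can be removed and whether more general nonsmooth losses can be treated.

**Our contributions.** We answer both questions with Adaptive-Convolution OP (AC-OP), which solves a single convex program over the parameter and a bandwidth matrix.

First, AC-OP attains the rate of C-OP without any distributional assumption. This holds for every convex Lipschitz loss that depends on a bounded number of linear measurements.

Second, under (1), or under much weaker polynomial margin conditions, AC-OP has a dimension-free rate. In high dimension and high privacy, this is polynomially faster than the best rate we know of for any algorithm.

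Third, we prove matching lower bounds, including the dependence on $\ln(1/\delta)$. We also show that neither a fixed bandwidth nor any mechanism with a Gaussian output law attains our guarantee.

*Table 1: The term added to $n^{-1/2}$ in the excess risk, for an affine smooth part and fixed problem constants.*

| Method | Distributions | Privacy term |
|---|---|---|
| C-OP (Chen & Chua, 2025) | condition (1) | $\sqrt d\rho$ |
| Song et al. (2021); Arora et al. (2022) | all | $\min\{\sqrt d\rho,\sqrt\rho\}$, tight up to logarithms |
| AC-OP | all | $\min\{\sqrt d\rho,\sqrt\rho\}$ |
| AC-OP | margin exponent $\alpha$ | $\min\{\sqrt d\rho,\rho^{(1+\alpha)/(2+\alpha)}\}$ |
| AC-OP | condition (1) | $\min\{\sqrt d,\ln n\}\,\rho$ |

For example, take $d=n$ and $\varepsilon=n^{-1/4}$ under (1). Ignoring logarithms, the first two rows give total risks $n^{-1/4}$ and $n^{-3/8}$, whereas AC-OP gives $n^{-1/2}$.

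**Related works.** The rate $n^{-1/2}+\sqrt d\rho$ is attained for nonsmooth losses by noisy gradient descent (Bassily et al., 2019), repeated localization (Feldman et al., 2020), and Gibbs sampling (Gopi et al., 2022). Our first contribution is to attain it with OP. Recent analyses of OP assume smoothness (Redberg et al., 2023; Cortild & Cartis, 2026; Watkins & Arora, 2026) or a regular distribution (Chen & Chua, 2023). Iyengar et al. (2019) and Neel et al. (2020) combine OP with output noise of a fixed scale. Our output noise has a learned covariance.

Dimension-free bounds for linear learners go back to Jain & Thakurta (2014), whose observation that a loss sees only a projection of the noise we reuse. Arora et al. (2022) determine the worst-case rates up to logarithms, including an $(n\varepsilon)^{-2/3}$ term for smooth losses. Margins are known to remove the dimension from private classification error (Nguyen et al., 2020; Bassily et al., 2022).

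Without its random linear term, our objective is that of Gaussian variational inference. Its convexity and its use for learning are known (Challis & Barber, 2013; Alquier et al., 2016).

## 2 PRELIMINARIES

**Definition 2.1** (Differential Privacy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all events $E$ whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A pair $(\theta,S)$ has norm $(\|\theta\|^2+\|S\|_F^2)^{1/2}$. Throughout, $k\sim\mathcal N(0,I_d)$, $\varepsilon>0$, $0<\delta<1$, and $\rho=\sqrt{\ln(1/\delta)}/(n\varepsilon)$.

The records $z_1,\dots,z_n$ are i.i.d. from $\mathbb P$. The risk $F(\theta)=\mathbb E f(\theta;z)$ is finite and has a minimizer $\theta^*$ over $\mathbb R^d$ with $\|\theta^*\|\le R$. The excess risk is $\mathcal R(\mathcal A;\mathbb P)=\mathbb E F(\mathcal A(\mathcal D))-F(\theta^*)$.

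**Assumption 2.2** (Linear learners). Each $f(\cdot;z)$ is convex and $L$-Lipschitz. It depends on $\theta$ only through the orthogonal projection onto a subspace $V_z$ of dimension at most $p$, where $p\ge1$.

**Assumption 2.3** ($\ell_1$ structure). The loss is
$$f(\theta;z)=\|A(z)\theta-y(z)\|_1+h(x(z)^\top\theta),$$
where $A(z)$ has $m$ rows, $\|A(z)\|\le\bar A$, and $\|x(z)\|\le D$. The function $h$ is convex and $L_h$-Lipschitz, and $\theta\mapsto h(x(z)^\top\theta)$ has a $\beta_h$-Lipschitz gradient. Put $C=(m\bar A^2+D^2L_h^2)^{1/2}$.

Assumption 2.3 is the model of Chen & Chua, with the labels in their examples written explicitly. It implies Assumption 2.2 with $p=m+1$ and $L=\sqrt2C$. We regard $m$ as a constant when stating rates.

## 3 THE ALGORITHM

For a function $g$ on $\mathbb R^d$ and a $d\times d$ matrix $S$, define $\bar g(\theta,S)=\mathbb E\,g(\theta+Sk)$.

> **Algorithm 1** Adaptive-Convolution Objective Perturbation (AC-OP)
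>
> **Input:** Dataset $\{z_i\}_{i=1}^n$; privacy parameters $(\varepsilon,\delta)$; any regularization level $\Lambda>0$.
>
> 1. Set $\kappa=\varepsilon+\ln(8n/\delta)$, $K=3p+4\kappa$, $\sigma=10L\sqrt{pK}/\varepsilon$, and $T=\sigma^2/\Lambda$.
> 2. Draw $b\sim\mathcal N(0,\sigma^2I)$ and $\xi\sim\mathcal N(0,I)$ independently.
> 3. With $G=\sum_if(\cdot;z_i)$, find the minimizer $(\hat\theta,\hat S)$, over $\theta\in\mathbb R^d$ and symmetric $S\succ0$, of
> $$J(\theta,S)=\bar G(\theta,S)+\frac\Lambda2\big(\|\theta\|^2+K\|S\|_F^2\big)-T\ln\det S+\langle b,\theta\rangle. \tag{2}$$
> 4. **Return** $\hat\theta+\hat S\xi$.

Neither $\hat\theta$ nor $\hat S$ is released. The output is the $w$-component of the minimizer of the convex function $(w,S)\mapsto J(w-S\xi,S)$. Thus both noises can be put into the objective before the data are read: $b$ tilts the objective and $\xi$ moves the center of the kernel.

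### 3.1 CONVOLUTION WITH A BANDWIDTH MATRIX

At a symmetric $S\succ0$, associate with each direction $(\dot\theta,\dot S)$, where $\dot S$ is symmetric, the *relative velocity* and *score*
$$v=S^{-1}\dot\theta,\qquad M=\tfrac12(S^{-1}\dot S+\dot SS^{-1}),\qquad Z=\langle v,k\rangle+k^\top Mk-\operatorname{tr}M. \tag{3}$$

**Lemma 3.1** (Standard properties). *Let $g$ be convex and $L$-Lipschitz.*

1. *$\bar g$ is jointly convex and $L$-Lipschitz, and $\bar g(\theta,0)=g(\theta)$.*
2. *For invertible $S$, $\bar g$ is a smooth function of $\theta$ and $\Sigma=SS^\top$. Moreover $\nabla_\theta\bar g=\mathbb E\nabla g(\theta+Sk)$ and $\nabla_\Sigma\bar g=\frac12\nabla^2_\theta\bar g$.*
3. *For bounded measurable $\psi$, the derivative of $\bar\psi$ in direction $(\dot\theta,\dot S)$ is $\mathbb E[\psi(\theta+Sk)Z]$. Also $\mathbb EZ^2=\|v\|^2+2\|M\|_F^2$.*

The next lemma shows that the bandwidth shrinks where the smoothed loss is strongly curved. However small it becomes, the minimizer moves slowly relative to it. Put $\mu=\sigma/(\Lambda\sqrt K)$, so that $T/\mu^2=\Lambda K$.

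**Lemma 3.2** (Response of the minimizer). *Suppose Assumption 2.2 holds, and let $G$ be a nonnegative combination of losses with total weight $n$. Then (2) has a unique minimizer. At this minimizer:*

1. *$H:=\hat S(\nabla_\theta^2\bar G)\hat S=TI-\Lambda K\hat S^2$. In particular, $\hat S\preceq\mu I$.*
2. *If $\nabla^2J\,(\dot\theta,\dot S)=-(u,W)$, then*
$$\|M\|_F^2\le\frac{\|u\|^2+\|W\|_F^2/K}{\sigma^2},\qquad \|v\|^2\le\frac{K\|u\|^2+\|W\|_F^2}{\sigma^2}.$$

### 3.2 PRIVACY AND A PRELIMINARY RISK BOUND

**Theorem 3.3** (Privacy Guarantee). *Under Assumption 2.2, AC-OP is $(\varepsilon,\delta)$-DP for every $\Lambda>0$.*

Replacing a record changes the gradient of $J$ in both $\theta$ and $S$. Our proof cancels the first change by moving $b$ along a flow. Only the second change is left for $\xi$ to hide, and Lemma 3.2 shows that its effect is smaller by a factor $\sqrt K$. This division is what avoids an additional logarithm.

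**Lemma 3.4** (Preliminary Performance). *Suppose Assumption 2.2 holds, and let $\nu^2=(1+1/K)\sigma^2/\Lambda^2$. For every fixed orthogonal projector $P$,*
$$\mathcal R(\mathcal A;\mathbb P)\le\frac{2L^2}\Lambda+\frac{\Lambda R^2}{4n}+\frac{5\sigma^2\operatorname{rank}P}{4n\Lambda}+\Big[\bar F\big(\theta^*,\nu(I-P)\big)-F(\theta^*)\Big]. \tag{4}$$

The algorithm does not use $P$. Taking $P=I$ eliminates the approximation error, and taking $P=0$ eliminates the dimension.

## 4 APPROXIMATION ERRORS AND MINIMAX RATES

### 4.1 APPROXIMATION UNDER A MARGIN CONDITION

Under Assumption 2.3, let $r=A(z)\theta^*-y(z)$. The following condition is modeled on that of Mammen & Tsybakov (1999).

**Assumption 4.1** (Margin exponent $\alpha\ge0$). For all $j\le m$ and $t>0$, $\Pr[|r_j|<t\bar AR]\le Bt^\alpha$.

Every distribution satisfies this with $\alpha=0$ and $B=1$. A bounded residual density gives $\alpha=1$. Condition (1) implies it for every $\alpha$, with a suitable $B$.

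**Lemma 4.2** (Approximation Error). *Suppose Assumption 2.3 holds. Let $\zeta\sim\mathcal N(0,1)$ and $\mathcal E=\bar F(\theta^*,\nu I)-F(\theta^*)$.*

1. *Under Assumption 4.1, $\mathcal E\le mB\bar AR\,(\nu/R)^{1+\alpha}\,\mathbb E|\zeta|^{1+\alpha}+\beta_h\nu^2/2$.*
2. *Under (1), put $\omega=\max\{\tau^{-2},2\ln n\}$. If $\bar A\nu\le1/\omega$, then $\mathcal E\le2m\bar A\nu/n+\beta_h\nu^2/2$.*

### 4.2 OPTIMAL RATES OF AC-OP

**Theorem 4.3** (AC-OP Performance).

*(i) Under Assumption 2.2, the choice $\Lambda=\sqrt{8nL^2+5d\sigma^2}/R$ gives, for every distribution and all $(\varepsilon,\delta)$,*
$$\mathcal R(\mathcal A;\mathbb P)\le LR\left(\sqrt{\frac2n}+\frac{12\sqrt{pKd}}{n\varepsilon}\right).$$

*(ii) Suppose Assumptions 2.3 and 4.1 hold, with $n\ge2$, $\delta\le1/n$, $\varepsilon\le\ln(1/\delta)$, and $\rho\le1$. An explicit data-independent $\Lambda$ gives*
$$\mathcal R(\mathcal A;\mathbb P)\le c\,CR\left(\frac1{\sqrt n}+\min\Big\{\sqrt d\,\rho,\ \ \rho^{\frac{1+\alpha}{2+\alpha}}+\Big(\frac{\beta_hR}C\Big)^{1/3}\rho^{2/3}\Big\}\right),$$
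*where $c$ depends only on $m,\alpha,B$.*

*(iii) If (1) replaces Assumption 4.1, the bound in (ii) holds with $\bar AR\,\omega\rho$ in place of $\rho^{(1+\alpha)/(2+\alpha)}$, and $c$ depends only on $m$.*

The next theorem shows that (ii) cannot be improved, even for median regression.

**Theorem 4.4** (Lower Bound). *Let $f(\theta;(x,y))=|x^\top\theta-y|$ with $\|x\|\le1$, and let $\bar A=R=B=1$. Suppose $n\ge200$, $\delta\le n^{-2}$, and $\rho\le1$. Define the effective dimension $d_*=\min\{d,\rho^{-2/(2+\alpha)}\}$. For every $(\varepsilon,\delta)$-DP algorithm there is a distribution satisfying Assumption 4.1 such that*
$$\mathcal R(\mathcal A;\mathbb P)\ge c\,2^{-\alpha}\left(\frac1{\sqrt n}+\frac{\sqrt{d_*\min\{d_*,\ln(1/\delta)\}}}{n\varepsilon}\right),$$
*where $c>0$ is absolute.*

When $d_*\ge\ln(1/\delta)$, the last term equals $\min\{\sqrt d\rho,\rho^{(1+\alpha)/(2+\alpha)}\}$, so the two theorems match. In this regime, the case $\alpha=0$ also closes the logarithmic gap in the Lipschitz rate of Arora et al. (2022).

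### 4.3 OTHER LOSSES

The piecewise linear loss $\max_j\{\langle a_j,A(z)\theta\rangle+b_j\}$ and the bowl-shaped loss $(\|A\theta\|_1-z)^+$ satisfy Assumption 2.2 with $p=m$. Chen & Chua impose a separate distributional assumption for each. Theorem 4.3(i) covers both without one. It also covers the multiclass hinge loss, with $p$ equal to the number of classes.

### 4.4 COMPARISON WITH SIMPLER MECHANISMS

Freezing $S$ and omitting $\xi$ leads back to fixed-bandwidth smoothing. Omitting $b$ makes the output Gaussian given the data. Neither simplification preserves Theorem 4.3.

**Proposition 4.5.** *Let $d=R=1$ and $f(\theta;(x,y))=|x\theta-y|+x\theta/2$ with $|x|\le1$. Suppose $n$ is sufficiently large, $\varepsilon\le1$, $\delta\le n^{-2}$, and $n\varepsilon\ge\ln(1/\delta)$.*

1. *Consider C-OP with a Gaussian kernel of any fixed bandwidth $\mu_0$ and regularizer $\lambda\theta^2$ added to the average loss. Under its calibration $\lambda\mu_0\ge1/(n\varepsilon)$, its worst-case excess risk is $\Omega((n\varepsilon)^{-1/2})$.*
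2. *Any $(\varepsilon,\delta)$-DP mechanism whose output on each dataset is a nondegenerate Gaussian has worst-case excess risk $\Omega(\ln^{3/4}(1/\delta)/(n\varepsilon))$.*

Part 1 adapts the argument in Appendix A of Bassily et al. (2014). At $\varepsilon=n^{-1/2}$ and $\delta=n^{-2}$, both bounds exceed the $O(\sqrt{\ln n/n})$ risk of AC-OP by an unbounded factor.

## 5 CONCLUSION

**Limitations.** Our bound contains $\sqrt{pK}$ where that of Chen & Chua contains $\sqrt{\ln(1/\delta)}$. These have the same order for fixed $m$, $\delta\le1/n$, and $\varepsilon\le\ln(1/\delta)$, but our dependence on $m$ is worse. Program (2) has $d(d+1)/2$ additional variables, and we have not tested it experimentally. The faster rates require the margin parameters for tuning $\Lambda$, although privacy does not.

Learning the bandwidth removes the distributional assumption from nonsmooth OP and yields the minimax rate under polynomial margin conditions. It remains to find the best dependence on $p$ and to adapt to an unknown $\alpha$ within one solve.

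## A PROOFS FOR SECTION 3

The parameters of Algorithm 1 satisfy
$$\kappa\ge\max\{2,\varepsilon\},\qquad K\ge\max\{11,\ 4\kappa,\ 3+3p+4\ln n\},\qquad \frac{L\mu}T=\frac{\varepsilon}{10\sqrt p\,K}\le1. \tag{5}$$

### A.1 Proof of Lemma 3.1: Standard properties

For each $k$, the function $g(\theta+Sk)$ is convex in $(\theta,S)$. The Lipschitz bound follows from $\mathbb E\|\dot\theta+\dot Sk\|^2=\|\dot\theta\|^2+\|\dot S\|_F^2$.

For part 2, integrate $g$ against the density of $\mathcal N(\theta,\Sigma)$. This density is smooth in its parameters and satisfies $\nabla_\Sigma=\frac12\nabla_\theta^2$. Linear growth of $g$ justifies differentiation under the integral. The gradient formula follows from dominated convergence and almost-everywhere differentiability of $g$.

For part 3, note that $\dot\Sigma=S\dot S+\dot SS=2SMS$. The derivative of the log-density, evaluated at $\theta+Sk$, is therefore $Z$. Its linear and quadratic parts are orthogonal, with variances $\|v\|^2$ and $2\|M\|_F^2$. ∎

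### A.2 Curvature in the bandwidth

For a convex Lipschitz function $U$, define
$$\mathcal H_U(v,M)=\frac{d^2}{ds^2}\Big|_{s=0}\bar U(sv,I+sM),\qquad H_U=\nabla_\theta^2\bar U(0,I).$$
By Lemma 3.1, $\mathcal H_U$ is a positive semidefinite quadratic form.

**Lemma A.1.** *Let $U$ be convex and $L'$-Lipschitz, with $U=U\circ\Pi$ for an orthogonal projector $\Pi$ of rank at most $p$. For symmetric $M$,*
$$\mathcal H_U(0,M)\le(1+3p+4\ln n)\operatorname{tr}(MH_UM)+\frac{L'}n\|M\|_F^2.$$

*Proof.* Convolution with a narrow Gaussian preserves the hypotheses and approximates $U$ uniformly. Both $\mathcal H_U$ and $H_U$ are integrals of $U$ against polynomials times the Gaussian density, so they converge as well. We may thus assume that $U$ is smooth with bounded Hessian.

Put $N=M\nabla^2U(k)M\succeq0$. This matrix depends only on $\Pi k$, which is independent of $(I-\Pi)k$. Hence
$$\mathcal H_U(0,M)=\mathbb E[k^\top Nk]=\mathbb E\big[(\Pi k)^\top N\,\Pi k+\operatorname{tr}((I-\Pi)N)\big]\le\mathbb E\big[(1+\|\Pi k\|^2)\operatorname{tr}N\big].$$
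Let $a=3p+4\ln n$. Using $t\le a+2e^{(t-a)/4}$ and $\operatorname{tr}N\le\|M\|_F^2\,\Delta U(k)$, we get
$$\mathcal H_U(0,M)\le(1+a)\operatorname{tr}(MH_UM)+2e^{-a/4}\|M\|_F^2\;\mathbb E\big[e^{\|\Pi k\|^2/4}\Delta U(k)\big].$$
With $w\sim\mathcal N(0,2\Pi)$, a change of measure and Gaussian integration by parts bound the last expectation by
$$2^{p/2}\,\mathbb E\Delta U(w)=2^{p/2}\,\mathbb E\langle\nabla U(w),w/2\rangle\le2^{p/2}L'\sqrt{p/2}.$$
Finally, $2\cdot2^{p/2}\sqrt{p/2}\le2^p\le e^{3p/4}$ and $e^{-a/4}=e^{-3p/4}/n$. ∎

### A.3 Proof of Lemma 3.2: Response of the minimizer

The function $J$ is $\Lambda$-strongly convex. It tends to infinity at infinity and as $S$ becomes singular, so it has a unique minimizer.

Write $J(\theta,S)=\tilde J(\theta,S^2)$. The gradient of the smooth function $\tilde J$ vanishes at $(\hat\theta,\hat S^2)$. By Lemma 3.1, this gives $\nabla_\theta^2\bar G+\Lambda KI-T\hat S^{-2}=0$. Since $H\succeq0$, part 1 follows.

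Let $U(w)=G(\hat\theta+\hat Sw)$, so that $H_U=H\preceq TI$. Each loss in $U$ is $L\mu$-Lipschitz and depends on a projection of rank at most $p$. Summing Lemma A.1 with total weight $n$ and using (5),
$$\mathcal H_U(0,M)\le\big[(1+3p+4\ln n)T+L\mu\big]\|M\|_F^2\le(K-1)T\|M\|_F^2. \tag{6}$$

Let $Q$ be the second derivative of $J$ in direction $(\dot\theta,\dot S)$. At a critical point, the second derivative along a curve depends only on the curve's velocity. The curves $(\hat S+s\dot S)^2$ and $\hat S(I+sM)^2\hat S$ have the same velocity at $s=0$. Evaluating $\tilde J$ along the second curve, with mean $\hat\theta+s\dot\theta$, yields
$$Q=\mathcal H_U(v,M)+\Lambda\|\dot\theta\|^2+\Lambda K\|\hat SM\|_F^2+T\|M\|_F^2. \tag{7}$$
In particular, $T\|M\|_F^2\le Q$.

The triangle inequality for $\sqrt{\mathcal H_U}$, followed by (6) and Cauchy–Schwarz, gives
$$\mathcal H_U(v,0)\le\Big(\sqrt{\mathcal H_U(v,M)}+\sqrt{(K-1)T}\,\|M\|_F\Big)^2\le K\big(\mathcal H_U(v,M)+T\|M\|_F^2\big).$$
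By part 1, $T\|v\|^2=\mathcal H_U(v,0)+\Lambda K\|\dot\theta\|^2$. Together with (7), this shows $T\|v\|^2\le KQ$.

In the original coordinates, convexity of the other terms of (2) gives $Q\ge\Lambda(\|\dot\theta\|^2+K\|\dot S\|_F^2)$. Therefore
$$Q=-\langle u,\dot\theta\rangle-\langle W,\dot S\rangle\le\big(\|u\|^2+\|W\|_F^2/K\big)^{1/2}(Q/\Lambda)^{1/2}.$$
So $Q\le(\|u\|^2+\|W\|_F^2/K)/\Lambda$. Since $T\Lambda=\sigma^2$, part 2 follows. ∎

### A.4 Proof of Theorem 3.3: Privacy guarantee

We transport the Gaussian measure along a flow, a classical device in Gaussian analysis (Cruzeiro, 1983).

**Step 1: the flow.** Let $\mathcal D'$ replace the record $z$ of $\mathcal D$ by $z'$, and put $\phi=f(\cdot;z')-f(\cdot;z)$. For $t\in[0,1]$, Lemma 3.2 applies to $G+t\phi$. Denote the minimizer by $(\theta_t(b),S_t(b))$. It is smooth in $(t,b)$ by the implicit function theorem. Consider
$$\dot b_t=X_t(b_t),\qquad X_t(b)=-\nabla_\theta\bar\phi\big(\theta_t(b),S_t(b)\big).$$
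The field is smooth, has norm at most $2L$, and takes values in $V=V_z+V_{z'}$. Hence $\Psi:b_0\mapsto b_1$ is a diffeomorphism of $\mathbb R^d$, with $\Psi(b)-b\in V$ and $\|\Psi(b)-b\|\le2L$.

**Step 2: the output law along the flow.** Differentiating the first-order condition along a trajectory gives
$$\nabla^2J\,(\dot\theta,\dot S)=-(\nabla_\theta\bar\phi+\dot b_t,\ \nabla_S\bar\phi)=-(0,\nabla_S\bar\phi).$$
Since $\|\nabla_S\bar\phi\|_F\le2L$, Lemma 3.2 gives
$$\|v\|\le\frac{2L}\sigma,\qquad\|M\|_F\le\frac{2L}{\sigma\sqrt K}\le\frac L{\sigma\sqrt\kappa}.$$
Gaussian hypercontractivity states that a polynomial $Y$ of degree $j$ in Gaussian variables satisfies $\|Y\|_{L^\kappa}\le(\kappa-1)^{j/2}\|Y\|_{L^2}$ for $\kappa\ge2$ (Janson, 1997, Chapter 5). Thus
$$e\|Z\|_{L^\kappa}\le e\big(\sqrt\kappa\|v\|+\sqrt2\,\kappa\|M\|_F\big)\le e(2+\sqrt2)\frac{L\sqrt\kappa}\sigma\le\frac\varepsilon2 .$$

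Fix an event $E$. Let $w_t(b)=\Pr_\xi[\theta_t(b)+S_t(b)\xi\in E]$ and $w(t)=w_t(b_t)$. By Lemma 3.1(3) and Hölder's inequality,
$$|w'|\le\|Z\|_{L^\kappa}\,w^{1-1/\kappa}\le e\|Z\|_{L^\kappa}(w+e^{-\kappa})\le\frac\varepsilon2(w+e^{-\kappa}).$$
Integrating the derivative of $\ln(w+e^{-\kappa})$ gives, for every $b$,
$$w_0(b)\le e^{\varepsilon/2}\big(w_1(\Psi(b))+e^{-\kappa}\big). \tag{8}$$

**Step 3: the Jacobian.** Fix $t$. The field $b\mapsto\nabla_\theta\bar f(\theta_t(b),S_t(b);z)$ takes values in $V_z$. For an orthonormal basis $(u_j)$ of $V_z$, its divergence is
$$\sum_j\partial_{u_j}\,\mathbb E\big\langle u_j,\nabla f(\theta_t(b)+S_t(b)k;z)\big\rangle .$$
Differentiation in $b$ along $u_j$ corresponds to $(u,W)=(u_j,0)$ in Lemma 3.2. The associated score has $\mathbb EZ^2\le(K+2)/\sigma^2$. By Lemma 3.1(3) and Cauchy–Schwarz, the divergence is at most
$$\frac{\sqrt{K+2}}\sigma\sum_j\big(\mathbb E\langle u_j,\nabla f\rangle^2\big)^{1/2}\le\frac{L\sqrt{p(K+2)}}\sigma\le0.11\,\varepsilon$$
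in absolute value. The same holds for $z'$. Liouville's formula now gives
$$|\ln\det D\Psi(b_0)|=\Big|\int_0^1\operatorname{div}X_t(b_t)\,dt\Big|\le0.22\,\varepsilon. \tag{9}$$

**Step 4: the density.** Let $\varphi$ be the density of $b$, and let $\Omega=\{b:\|\Pi_Vb\|\le\sigma(\sqrt{2p}+\sqrt{2\kappa})\}$. Since $\dim V\le2p$, Gaussian concentration gives $\Pr[b\notin\Omega]\le e^{-\kappa}$. On $\Omega$, Step 1 and (5) give
$$\ln\frac{\varphi(b)}{\varphi(\Psi(b))}\le\frac{2L}\sigma\big(\sqrt{2p}+\sqrt{2\kappa}\big)+\frac{2L^2}{\sigma^2}\le(0.086+0.142+0.005)\,\varepsilon .$$
With (9), this shows $\varphi(b)\le e^{\varepsilon/2}\varphi(\Psi(b))\det D\Psi(b)$ on $\Omega$. Combining with (8) and changing variables,
$$\begin{aligned}\Pr[\mathcal A(\mathcal D)\in E]&\le e^{-\kappa}+e^{\varepsilon/2-\kappa}+e^\varepsilon\int w_1(\Psi(b))\,\varphi(\Psi(b))\det D\Psi(b)\,db\\&\le\delta+e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E].\qquad∎\end{aligned}$$

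### A.5 Proof of Lemma 3.4: Preliminary performance

Fix $b$. Replacing a record adds a $2L$-Lipschitz function to the $\Lambda$-strongly convex objective. The minimizer moves by at most $2L/\Lambda$, so each value $\bar f(\hat\theta,\hat S;z)$ changes by at most $2L^2/\Lambda$. The expected generalization gap is at most this uniform stability constant (Bousquet & Elisseeff, 2002). Because $\xi$ has the same law as the kernel,
$$\mathbb EF(\hat\theta+\hat S\xi)=\mathbb E\bar F(\hat\theta,\hat S)\le\frac1n\mathbb E\bar G(\hat\theta,\hat S)+\frac{2L^2}\Lambda. \tag{10}$$

Compare the minimizer with $\theta_0=\theta^*-(I-P)b/\Lambda$ and $S_0=\mu(I-P)$. Put $Y=\hat S/\mu$. Convexity of $\bar G$ and the first-order conditions give
$$\bar G(\hat\theta,\hat S)-\bar G(\theta_0,S_0)\le\langle\Lambda\hat\theta+b,\ \theta_0-\hat\theta\rangle+T\langle Y^{-1}-Y,\ Y-I+P\rangle .$$
Completing the square bounds the first term by
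$$\frac{\|\Lambda\theta_0+b\|^2}{4\Lambda}=\frac{\|\Lambda\theta^*+Pb\|^2}{4\Lambda},$$
whose expectation is at most $\Lambda R^2/4+T\operatorname{rank}(P)/4$.

For the second term, use an eigenbasis of $Y$. Its eigenvalues $y_i$ lie in $(0,1]$ by Lemma 3.2. Since $y_i^{-1}-y_i\ge1-y_i^2$ and $0\le P_{ii}\le1$,
$$\langle Y^{-1}-Y,\ Y-I+P\rangle=\sum_i\big[1-y_i^2-(y_i^{-1}-y_i)(1-P_{ii})\big]\le\sum_iP_{ii}=\operatorname{rank}P .$$

Finally, $\theta_0+S_0k$ is independent of the data and has the law of $\theta^*+\nu(I-P)k$. Therefore $\mathbb E\bar G(\theta_0,S_0)=n\bar F(\theta^*,\nu(I-P))$. Substituting into (10) proves (4). ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4.2: Approximation error

The term involving $h$ sees only one coordinate of $k$, so smoothness bounds its contribution by $\beta_h\nu^2/2$.

For the $\ell_1$ term we use the symmetrization of Chen & Chua. The identity $(|a+c|+|a-c|)/2=\max\{|a|,|c|\}$ shows that row $j$ contributes at most
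$$\mathbb E(s|\zeta|-|r_j|)^+\le\mathbb E\big[s|\zeta|\,\mathbf 1\{|r_j|<s|\zeta|\}\big],\qquad s=\bar A\nu .$$
Conditioning on $\zeta$ and applying Assumption 4.1 proves part 1.

Conditioning instead on $r_j$ bounds the right side by $s\,\mathbb Ee^{-r_j^2/(2s^2)}$. Split this expectation at $|r_j|=\omega^{-1/2}\le\tau$. By (1) and $s\le1/\omega$, the contribution is at most $s(e^{-\omega}+e^{-\omega/2})\le2s/n$. ∎

### B.2 Proof of Theorem 4.3: Performance

For (i), take $P=I$ in (4). The bracket vanishes, and the stated $\Lambda$ gives
$$\mathcal R\le\frac{R\sqrt{8nL^2+5d\sigma^2}}{2n}\le LR\sqrt{\frac2n}+\frac{5\sqrt5\,LR\sqrt{pKd}}{n\varepsilon}.$$

For (ii), the hypotheses give $\kappa\le6\ln(1/\delta)$, so $\sigma\lesssim nC\rho$. Part (i) supplies the first entry of the minimum.

For the second entry, take $P=0$ and $\Lambda=nC\eta/R$. Then $\nu/R\lesssim\rho/\eta$. Lemmas 3.4 and 4.2 give
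$$\frac{\mathcal R}{CR}\lesssim\frac1{n\eta}+\eta+\Big(\frac\rho\eta\Big)^{1+\alpha}+\frac{\beta_hR}C\Big(\frac\rho\eta\Big)^2 .$$
Every term is at most $\eta$ when
$$\eta=\max\big\{n^{-1/2},\ \rho^{\frac{1+\alpha}{2+\alpha}},\ (\beta_hR/C)^{1/3}\rho^{2/3}\big\}.$$
Use whichever of the two values of $\Lambda$ has the smaller bound.

For (iii), replace the middle entry of this maximum by $c'\bar AR\omega\rho$, with $c'=c'(m)$ large enough that $\bar A\nu\le1/\omega$. Lemma 4.2(2) then replaces the third term by $\rho/(n\eta)\le\eta$. ∎

### B.3 Proof of Theorem 4.4: Lower bound

We apply the packing method of Hardt & Talwar (2010) in blocks of dimension about $\ln(1/\delta)$. Related coordinate and block constructions appear in Song et al. (2021) and Ghazi et al. (2024).

**The distributions.** Let $s=\lfloor\min\{d_*,\ln(1/\delta)\}\rfloor\ge1$. Let $d'$ be the largest multiple of $s$ not exceeding $d_*$, so $d'\ge d_*/2$. Split the first $d'$ coordinates into blocks of size $s$. Set
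$$\gamma=\frac1{2\sqrt{d'}},\qquad q=\frac{2^{-\alpha}d'\sqrt s}{1600\,n\varepsilon}.$$
Since $(d')^{1+\alpha/2}\le1/\rho$, we have $q\le\gamma^\alpha/2$. For $u\in\{\pm1\}^{d'}$, define $\mathbb P_u$ by three types of record:

- With probability $q/\sqrt s$, choose a uniform block and return the *signal* $(u^{(j)}/\sqrt s,\,2)$. Here $u^{(j)}$ equals $u$ on that block and zero elsewhere.
- With probability $q$, return $(e_i,\pm\gamma)$, with $i\le d'$ and the sign both uniform.
- Otherwise return the *blank* $(0,1)$.

Let $\theta^*=2\gamma u$, padded with zeros. It has norm one. For signals, use $|x^\top\theta-2|\ge2-x^\top\theta$, which is an equality at $\theta^*$. This gives
$$F(\theta)-F(\theta^*)\ge\frac q{d'}\sum_{i\le d'}\big(\max\{|\theta_i|,\gamma\}-u_i\theta_i\big)\ge\frac{q\gamma}{d'}\,\#\{i\le d':u_i\theta_i\le0\}. \tag{11}$$
Thus $\theta^*$ is a minimizer. All residuals have magnitude at least $\gamma$, and only the second type of record can have one below $1$. As $q\le\gamma^\alpha$, Assumption 4.1 holds.

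**The privacy term.** Draw $u$ uniformly and fix a block. Let $E_u$ be the event that the output has $u_i\theta_i\le0$ for at most $s/4$ coordinates of that block. Form $\mathcal D^0$ from $\mathcal D$ by replacing the block's signals with blanks.

The expected number of replacements is $nq\sqrt s/d'\le s/(1600\varepsilon)$. By Markov's inequality, it exceeds $s/(16\varepsilon)$ with probability at most $0.01$. Group privacy gives
$$\Pr[\mathcal A(\mathcal D)\in E_u]\le0.01+e^{s/16}\big(\Pr[\mathcal A(\mathcal D^0)\in E_u]+n\delta\big).$$
The dataset $\mathcal D^0$ is independent of the block's signs. Hoeffding's inequality therefore gives $\Pr[\mathcal A(\mathcal D^0)\in E_u]\le e^{-s/8}$. Also $e^{s/16}n\delta\le\delta^{7/16}\le0.01$. The right side is at most $0.02+e^{-1/16}<0.96$.

Each block consequently has at least $s/100$ sign errors in expectation. By (11), some $u$ has excess risk at least $q\gamma/100$. This is at least a constant times $2^{-\alpha}\sqrt{d's}/(n\varepsilon)$.

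**The sampling term.** Now let $q=2^{-\alpha}/(4\sqrt n)$ and $u\in\{\pm1\}$. Assign probabilities $1/2$ to $(ue_1,2)$, $1/2-q$ to $(-ue_1,2)$, and $q/2$ to each of $(e_1,\pm1/2)$. Inequality (11) and Assumption 4.1 hold as before, with $d'=1$ and $\gamma=1/2$.

The KL divergence between the two sample laws is $nq\ln\frac1{1-2q}\le4nq^2\le1/4$. By Pinsker's inequality, every estimator of $u$ errs with average probability at least $1/4$. Hence one of the two excess risks is at least $q/8$. Taking the worse of the two constructions proves the theorem. ∎

### B.4 Proof of Proposition 4.5: Simpler mechanisms

For $y\in\{0,\pm1\}$, let $\mathbb P_{q,y}$ return $(1,y)$ with probability $q$ and $(0,0)$ otherwise. The excess risk of $\theta$ is at least $q|\theta-y|/2$. By Markov's inequality, the number $N$ of nonzero records is at most $2nq$ with probability at least $1/2$.

**Part 1.** Under $\mathbb P_{q,1}$ with $q=\min\{\lambda,1\}$, the C-OP objective has derivative at least $-N/(2n)+\lambda+b/n$ at $\theta=1/2$. This is nonnegative with probability at least $1/4$, so the risk is at least $q/16$. This settles the case $\lambda>1$.

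If $\lambda\le1$, also consider $\mathbb P_{1,0}$, and put $t=\min\{\mu_0,1\}/6$. When $b\ge0$, the derivative at $-t$ is at least $1/2-t/\mu_0-2\lambda t\ge0$. The risk is then at least $t/4$. Since $\lambda\mu_0\ge1/(n\varepsilon)$, one of the two risks is at least $(n\varepsilon)^{-1/2}/24$.

**Part 2.** Put $l=\ln(1/\delta)$ and $t=\sqrt l/2$, and let $\bar\Phi$ be the standard normal tail. For large $n$ we have $\bar\Phi(t)\ge2\sqrt\delta$ and $\varepsilon\ge\sqrt\delta$, so $\delta\le\varepsilon\bar\Phi(t)/2$.

Suppose neighboring datasets give laws $\mathcal N(a,s^2)$ and $\mathcal N(a',s'^2)$. Apply privacy in both directions to the two tails beyond $a\pm ts$. This gives
$$|\ln\bar\Phi(t_\pm)-\ln\bar\Phi(t)|\le2\varepsilon,\qquad t_\pm=\frac{ts\pm(a-a')}{s'}.$$
The increasing function $-\ln\bar\Phi$ has derivative at least $t/2$ on $[t/2,\infty)$. For large $n$, it follows that $|t_\pm-t|\le4\varepsilon/t$. Adding and subtracting,
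$$|s/s'-1|\le16\varepsilon/l,\qquad|a-a'|\le8\varepsilon s'/\sqrt l .$$

Let $(a_0,s_0)$ be the parameters on the all-zero dataset. Iterating these bounds shows that every dataset with $N\le l/(32\varepsilon)$ satisfies
$$s_0/2\le s\le2s_0,\qquad|a-a_0|\le16N\varepsilon s_0/\sqrt l .$$

If $s_0\ge l^{-1/4}$, use $\mathbb P_{q,0}$ with $q=l/(64n\varepsilon)$. Since $\mathbb E|a+s\zeta|\ge s\,\mathbb E|\zeta|$, the risk is $\Omega(qs_0)$.

Otherwise, use $\mathbb P_{q,y}$ with $q=l^{3/4}/(64n\varepsilon)$ and $y\in\{\pm1\}$ chosen so that $ya_0\le0$. With probability at least $1/2$ we have $|a-a_0|\le1/2$, hence $|a-y|\ge1/2$. The risk is at least $q/8$.

In both cases the risk is $\Omega(l^{3/4}/(n\varepsilon))$. ∎
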